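# The Cost per Event of Tracking the Spectral Embedding of a Temporal Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal embedding methods of Zha–Simon type, such as Li's ATNMF, follow the leading eigenvectors of a network by rewriting a few rows of a stored matrix after each event. Their error bounds grow with the number of events. We study how much work per event keeps the error fixed for ever.

Consider a network of volume at most $m$ under arbitrary edge insertions and deletions, and a random walk filter of window $T$. We give a randomised algorithm that maintains the $k$ leading eigenvalues of the filtered normalised adjacency matrix to within $\varepsilon$. It maintains their eigenspace to within angle $\delta$ whenever the eigengap is at least $\varepsilon$. In exact arithmetic, its worst-case time per event is
$$(kT)^{O(1)}\left(\frac{\log m}{\varepsilon\delta}\right)^{O(1/\sqrt\varepsilon)},$$
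even against an adaptive adversary. The result extends to signed networks and to symmetric matrices of bounded norm and row sparsity.

We also prove that, on sufficiently large $n$-node networks, every row-rewriting scheme with at most $\sqrt n$ stored columns must rewrite $(1/\delta)^{\Omega(1/\sqrt\varepsilon)}$ rows per event when $\varepsilon$ and $\delta$ are small. For such schemes and $\delta\le 1/\log m$, our exponent is therefore optimal up to a constant factor.

## 1 Introduction

Many network embeddings are built from the leading eigenvectors of the normalised adjacency matrix $S=D^{-1/2}AD^{-1/2}$. Spectral clustering uses them directly. NetMF [2] first reweights them by a polynomial filter and then takes an element-wise logarithm. In a temporal network these eigenvectors change with every event, and recomputing them takes time at least linear in the size of the network.

Existing update methods fall into two groups. The first uses perturbation or projection. It goes back to Zha and Simon [3] and includes the sparse updates of Deng et al. [4] and the Rayleigh–Ritz framework of Eini et al. [5]. These methods are fast, but their errors can accumulate. TIMERS [6] controls this by triggering full restarts.

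The second group has worst-case guarantees. Adil and Saranurak [7] maintain the top eigenpair of a positive semidefinite matrix to relative error $\varepsilon$, in amortised time $\mathrm{poly}(\log n,1/\varepsilon)$ per nonzero of the update. Their updates may only decrease the matrix, and their adversary is oblivious. For general entry updates, the best bound they report for the top eigenvalue is $n^{1.407}$, by dynamic matrix inversion [8]. Dynamic sparsifiers [9] reduce the number of edges but leave an $n$-dimensional eigenproblem. Laenen and Sun [10] maintain spectral clusters under insertions and a cluster-structure assumption.

### 1.1 Motivation

Li's ATNMF [1] updates its eigenvectors by the rule
$$U_{t+1}=M_t^LU_tM_t^R+\Delta M_t,$$
where $M^R_t$ is small and the other two matrices act only on the rows touched by the event. Its error bound [1, Theorem 9] gains a term with each event. Li identifies the underlying difficulty: a local change in the network has a global effect on the embedding.

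This raises two questions. How many rows must $\Delta M_t$ have if the error is never to grow? Can those rows be found without reading the whole network? Li also proposes filters with weights of both signs, so we ask how the answers depend on the filter.

### 1.2 Contributions and Paper Structure

**An algorithm (Theorem 2).** Let $f$ be a filter of degree $T$ whose absolute weights sum to at most $\kappa\ge1$, and suppose $\|f(S_t)\|\le1$ at all times. Under events of unit size, we track the $k$ leading eigenpairs of $f(S_t)$ in worst-case time
$$(kT)^{O(1)}\big(\log m/(\varepsilon\delta)\big)^{O(\log(2\kappa)/\sqrt\varepsilon)}$$
per event. Random walk filters have $\kappa=1$. Nothing is assumed about degrees, cluster structure or the order of events. To our knowledge, this is the first fully dynamic algorithm that achieves a fixed accuracy, relative to the spectral norm, in polylogarithmic time on arbitrary networks. Unlike in [7], the error is additive and the dependence on $1/\varepsilon$ is not polynomial.

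**A lower bound (Theorem 3).** For schemes that store their embedding as ATNMF does, that dependence cannot be avoided. Even with unlimited computation and $\sqrt n$ stored columns, they must rewrite $\Omega((10\delta)^{-1/(2\sqrt\varepsilon)})$ rows per event on large bounded-degree networks. Signed filter weights can make the cost superpolynomial in $T$ (Corollary 3). Woodruff and Zhou [11] prove recourse lower bounds of a different kind, for the movement of a subspace under a Frobenius-norm guarantee.

The algorithm rests on one observation: a vector whose entries are all small remains useful for many events. We keep one family of such *flat* vectors for each time scale. Whatever cannot be described by flat vectors is confined to a small set of nodes and passed to the next, faster scale.

The scales follow the logarithmic method [12], and passing down a small set resembles expander pruning [13]. We also use the push procedure of [14] and a matrix exponential potential as in [15]. Our splitting lemma is a variant of IMS localisation [16], proved by Combes–Thomas conjugation [17].

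Section 2 fixes the model, and Section 3 localises the filter. Section 4 builds and analyses the scales. Section 5 gives the algorithm, and Section 6 proves the lower bound.

## 2 Background

### 2.1 Temporal Network Model

**Definition 1 (Event based network).** A *state* on $V=\{1,\dots,n\}$ is a real symmetric matrix $A$ together with node weights $d$ such that
$$d(i)\ge\max\Big\{1,\ \sum_j|A_{ij}|,\ \#\{j:A_{ij}\ne0\}\Big\},\qquad \sum_i d(i)\le m,$$
where $m\ge4$ is known. An *event* selects nodes $i,j$, possibly equal, and changes each of $A_{ij}=A_{ji}$, $d(i)$ and $d(j)$ by at most $1$.

For a multigraph, or a network with edge weights at least $1$, take $d(i)=\max(1,\deg i)$. A large weight change counts as several events. Nodes that have not yet arrived are isolated. A directed network is represented by its bipartite double, whose eigenvectors give its singular vectors.

Write $D=\operatorname{diag}(d)$, $S=D^{-1/2}AD^{-1/2}$, $P=D^{-1}|A|$ and $\operatorname{vol}(N)=\sum_{i\in N}d(i)$. Then $\|S\|\le1$, the rows of $P$ sum to at most $1$, and $DP^a$ is symmetric for every $a$.

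Unmarked norms are Euclidean or spectral. Powers of vectors are taken entrywise, and a vector used as a multiplier denotes a diagonal matrix. The coordinate projector onto $N$ is $\Pi_N$.

### 2.2 Filters and the Tracking Problem

Fix a filter $f(x)=\sum_{j=0}^Tw_jx^j$ with $T\ge1$, and a number $\kappa\ge\max(1,\sum_j|w_j|)$. Put $F_t=f(S_t)$ and assume $\|F_t\|\le1$ for all $t$. The filters of [1, 2] have nonnegative weights summing to one, so they satisfy this with $\kappa=1$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $F_t$. Fix $1\le k<n$ and $\varepsilon,\delta\in(0,\frac12]$.

**Definition 2 (Accuracy).** Let $U\in\mathbb R^{n\times k}$ have orthonormal columns, and let $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_k)$. The pair is *$(\varepsilon,\delta)$-accurate* at time $t$ if

(i) $|\theta_i-\lambda_i|\le\varepsilon$ for all $i\le k$, and $\|U^\top F_tU-\Theta\|\le\delta$;

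(ii) $\|(I-UU^\top)E\|\le\delta$, where $E$ is the spectral projector of $F_t$ for $[\lambda_{k+1}+\varepsilon,\infty)$.

No eigengap is assumed. When $\lambda_k-\lambda_{k+1}\ge\varepsilon$, condition (ii) bounds the sine of the largest angle between $U$ and the leading eigenspace.

We work in exact real arithmetic. Powers and Gaussian samples have unit cost, and a small dense eigenproblem has polynomial cost. A quantity is called *moderate* if it is at most
$$(kT)^{O(1)}\left(\frac{\log m}{\varepsilon\delta}\right)^{O(\log(2\kappa)/\sqrt\varepsilon)},\tag{2.1}$$
with absolute implied constants.

Until the last step of the proof of Theorem 2, we assume $\varepsilon\le1/100$ and $\|F_t\|\le\frac12$. That step removes both assumptions by rescaling.

## 3 Localising the Filter

This section shows which vectors are insensitive to a batch of events. It then splits the filter into a part near the events and a part away from them.

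### 3.1 The Effect of Events

**Lemma 1 (Perturbation).** *Let $(A,d)$ and $(A',d')$ be two states, in either order, separated by at most $\tau$ events. Let $e(i)$ be the number of these events that involve $i$. For every $x\in\mathbb R^n$ and $j\ge0$,*
$$\|(D'^{1/2}-D^{1/2})x\|\le(e^\top x^2)^{1/2},$$
$$\|(S'^j-S^j)D^{1/2}x\|\le5j\max_{0\le a\le j}(e^\top P^ax^2)^{1/2}.$$
*In particular, these norms are at most $\sqrt{2\tau}\,\|x\|_\infty$ and $5j\sqrt{2\tau}\,\|x\|_\infty$ respectively.*

*Proof.* The first bound follows from $(\sqrt{d'}-\sqrt d)^2\le|d'-d|\le e$.

Put $g=Px^2$ and $c=|A'-A|x^2$, so that $\sum_ic_i\le e^\top x^2$. We claim that
$$\left|\frac{(A'x)_i}{\sqrt{d'_i}}-\frac{(Ax)_i}{\sqrt{d_i}}\right|\le\sqrt{c_i}+3\sqrt{e_ig_i}.\tag{3.1}$$
Cauchy–Schwarz gives $|(Ax)_i|\le d_i\sqrt{g_i}$ and $|((A'-A)x)_i|\le\sqrt{e_ic_i}$.

If $e_i\le d_i/2$, then $d_i'\ge d_i/2\ge e_i$. The left side of (3.1) is then at most
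$$\sqrt{e_ic_i/d_i'}+d_i\sqrt{g_i}\,\sqrt{e_i/(d_id_i')}\le\sqrt{c_i}+\sqrt{2e_ig_i}.$$
If $e_i>d_i/2$, its two terms are at most $\sqrt{d_ig_i+c_i}$ and $\sqrt{d_ig_i}$ in absolute value. This again gives (3.1).

Inequality (3.1) compares $S'D'^{1/2}x$ with $SD^{1/2}x$. Together with the first bound, it yields
$$\|(S'-S)D^{1/2}x\|\le2(e^\top x^2)^{1/2}+3(e^\top Px^2)^{1/2}.$$
Now expand $S'^j-S^j=\sum_{a<j}S'^{\,j-1-a}(S'-S)S^a$, and use $((D^{-1}A)^ax)^2\le P^ax^2$. The last assertion follows from $\sum_ie_i\le2\tau$. □

### 3.2 A Local Potential

**Lemma 2 (Potential).** *Let $b\ge0$ be given by its nonzero entries, and let $K\ge1$ be an integer. In $O(|\operatorname{supp}b|+K^2d^\top b)$ dictionary operations, one can compute $h\ge\max(1,b)$ with $\operatorname{vol}\{h>1\}\le4K^2d^\top b$ and*
$$P^jh\le2h,\qquad\|h^{\pm1/2}S^jh^{\mp1/2}\|\le\sqrt2\qquad(0\le j\le K).\tag{3.2}$$

*Proof.* We use the push procedure of [14] with $\alpha=1/(2K)$. It maintains $g,z\ge0$ with
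$$g+z=b+(1-\alpha)Pg,$$
starting from $g=0$ and $z=b$. While some $z_i>\alpha$, add $z_i$ to $g_i$ and adjust $z$ to restore the identity. This costs $O(d_i)$ and lowers $d^\top z$ by at least $\alpha^2d_i$. The degrees of all pushes therefore sum to at most $d^\top b/\alpha^2$, which gives the time and volume bounds.

At termination put $h=1+g$. Then
$$(1-\alpha)Ph\le1-\alpha+g+z-b\le h-b.$$
Hence $h\ge b$ and $Ph\le h/(1-\alpha)$. By Cauchy–Schwarz,
$$\big(D^{-1}A\,h^{1/2}x\big)^2\le(Ph)(Px^2)\le(1-\alpha)^{-1}h\,Px^2.$$
Dividing by $h$ and summing against $d$ gives $\|h^{-1/2}Sh^{1/2}\|^2\le(1-\alpha)^{-1}$. The other choice of signs is the transpose. Finally, $(1-\alpha)^K\ge\frac12$. □

**Lemma 3 (Restriction).** *Given $N\subseteq V$, $K\ge1$ and $\xi\in(0,1]$, one can find $N^+\supseteq N$ such that $S_+=\Pi_{N^+}S\Pi_{N^+}$ satisfies*
$$\|(S^j-S_+^j)\Pi_N\|\le\xi\qquad(0\le j\le K).$$
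*Both $\operatorname{vol}(N^+)$ and the number of operations are $O(K^4\xi^{-2}\operatorname{vol}N)$.*

*Proof.* Apply Lemma 2 with $b=(2K/\xi)^2\mathbf 1_N$, and let $N^+=\{h>1\}$. By (3.2), $\|(I-\Pi_{N^+})S^a\Pi_N\|\le\xi/K$ for $a\le K$. The claim follows from
$$(S^j-S_+^j)\Pi_N=\sum_{a=1}^j(\Pi_{N^+}S)^{j-a}(I-\Pi_{N^+})S^a\Pi_N.\qquad\square$$

### 3.3 Splitting the Filter

For $\eta\in(0,\frac12]$, put
$$\gamma=\frac{\sqrt\varepsilon}{4\log_2(2\kappa)},\qquad H=\eta^{-2/\gamma}.$$
Given a potential $h$, let $u=\eta^2h^{2\gamma}$ and define
$$p=\begin{cases}0,&h=1,\\ u/(1+u),&1<h<H,\\ 1,&h\ge H,\end{cases}\qquad q=1-p,\qquad r=\sqrt{pq}.\tag{3.3}$$
Note that $p^2+2r^2+q^2=1$.

**Lemma 4 (Splitting).** *If $h\ge1$ satisfies (3.2) with $K=T$, then*
$$\boxed{F\preceq pFp+2rFr+qFq+2\varepsilon r^2+8\eta I.}$$

*Proof.* The function $F(z)=h^zFh^{-z}$ is entire, and its norm depends only on $\operatorname{Re}z$. That norm is at most $1$ when $\operatorname{Re}z=0$. By (3.2), it is at most $2\kappa$ when $\operatorname{Re}z=\pm\frac12$. Hadamard's three-lines theorem gives $\|F(z)\|\le(2\kappa)^{2|\operatorname{Re}z|}$ between these lines.

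In particular, $\|F(z)\|\le2$ for $|z|\le\varrho=1/(2\log_2(2\kappa))$. The $j$th Taylor coefficient therefore has norm at most $2\varrho^{-j}$. Since $(\gamma/\varrho)^2=\varepsilon/4$,
$$\|F(\gamma)+F(-\gamma)-2F\|\le4\sum_{j\ge1}(\varepsilon/4)^j\le2\varepsilon.$$

Let $\tilde p=u/(1+u)$ at every node, and define $\tilde q,\tilde r$ from it as in (3.3). Then $\tilde p=\tilde r\,\eta h^\gamma$ and $\tilde q=\tilde r\,\eta^{-1}h^{-\gamma}$. Expanding $F=(\tilde p+\tilde q)F(\tilde p+\tilde q)$ gives
$$\begin{aligned}F&=\tilde pF\tilde p+\tilde qF\tilde q+\tilde r\big(F(\gamma)+F(-\gamma)\big)\tilde r\\&\preceq\tilde pF\tilde p+\tilde qF\tilde q+2\tilde r(F+\varepsilon I)\tilde r.\end{aligned}$$
We have $u=\eta^2$ where $h=1$, and $u\ge\eta^{-2}$ where $h\ge H$. So $p,q,r$ differ from $\tilde p,\tilde q,\tilde r$ by at most $\eta$ in each entry. Removing the tildes changes the three terms by at most $2\eta$, $2\eta$ and $4\eta$. □

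The two error terms behave differently. The term $2\varepsilon r^2$ is charged only to the part that is split off, so it does not accumulate over repeated splittings. The term $8\eta I$ does accumulate, but $H$ is only polynomial in $1/\eta$.

## 4 Event Based Update Scheme

### 4.1 Flat Deflation

The next procedure lowers a matrix to some level $\mu$ by penalising a small node set and a few flat vectors. Unless $\mu=-1$, those flat vectors also witness $k+1$ eigenvalues of size nearly $\mu$ or more.

**Lemma 5 (Flat deflation).** *There are $\omega,B=\operatorname{poly}(k,1/\varepsilon,\log m)$ with the following property. Let $G$ be a symmetric matrix on $\mathbb R^N$ with $\|G\|\le2$, and let $\varphi>0$. Using $\operatorname{poly}(B)$ products with $G$ and $\operatorname{poly}(B)|N|$ further operations, a randomised procedure returns $Z\subseteq N$ and $v_1,\dots,v_B\in\mathbb R^N$ with*
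$$\|v_j\|\le1,\qquad\|D^{-1/2}v_j\|_\infty\le\varphi,\qquad\operatorname{vol}(Z)\le B/\varphi^2,$$
*and with $Z=\varnothing$ if $\varphi\ge1$. With probability at least $1-m^{-11}$, there is $\mu\ge-1$ such that:*

*(a) $G\preceq\mu I+\omega B\,\Pi_Z+\omega\sum_jv_jv_j^\top$.*

*(b) If $\mu>-1$, there are a matrix $O$ with $k+1$ orthonormal columns and a matrix $C$ with $\|C\|\le1$ such that*
$$O^\top GO\succeq(\mu-6\varepsilon)I,\qquad\|O-(v_1\cdots v_B)C\|\le2\varepsilon.$$

*Proof.* If $N$ is empty, take $\mu=-1$. Otherwise let $\chi$ be a sufficiently large constant multiple of $\log(m/\varepsilon)$, and set
$$n_0=\lceil6k/\varepsilon\rceil,\qquad\omega=16n_0/\varepsilon^2,\qquad\beta=(2/\varepsilon)\ln(\chi m),$$
$$B=n_0+\lceil2\chi n_0(\ln m+3\beta)/\varepsilon^2\rceil.$$

*The procedure.* Start with $G_1=G$. In round $j$, let $\Phi_j$ be a Taylor polynomial of $e^{\beta G_j/2}$ with $\frac12e^{\beta G_j}\preceq\Phi_j^2\preceq2e^{\beta G_j}$. Degree $\operatorname{poly}(B)$ suffices. Apply $\Phi_j$ to $O(\log(m/\varepsilon))$ independent standard Gaussian vectors, and normalise the longest result to obtain $y_j$. Put
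$$Z_j=\{i:|y_j(i)|>\varphi\sqrt{d(i)}\},\qquad v_j=(I-\Pi_{Z_j})y_j,$$
$$G_{j+1}=G_j-\omega(\Pi_{Z_j}+v_jv_j^\top).$$
After $B$ rounds let $Z=\bigcup_jZ_j$. The size bounds are immediate. Statement (a) holds with $\mu=\max(-1,\lambda_{\max}(G_{B+1}))$, which need not be computed.

*The samples.* Let $\Xi_j=e^{\beta G_j}/\operatorname{tr}e^{\beta G_j}$. By the Paley–Zygmund inequality, each sample has squared length at least $\frac12\operatorname{tr}\Phi_j^2$ with probability at least $1/12$. Combine this with Gaussian tail bounds and a union bound. With probability at least $1-m^{-11}$, every round satisfies
$$\langle z,y_j\rangle^2\le\chi\,z^\top\Xi_jz\tag{4.1}$$
for all $z$ in the coordinate basis and in a fixed eigenbasis of $G_j$. The eigenbasis case gives
$$\lambda_{\max}(G_j)-y_j^\top G_jy_j\le\frac\varepsilon2+\chi m\max_{s\ge\varepsilon/2}se^{-\beta s}=\varepsilon.\tag{4.2}$$

*Heavy rounds.* Suppose $\mu>-1$. Call round $j$ heavy if $\|y_j-v_j\|^2>\varepsilon^2/n_0$. In a heavy round, (4.1) gives $\operatorname{tr}(\Xi_j\Pi_{Z_j})\ge\varepsilon^2/(\chi n_0)$. The Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ then yields
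$$\operatorname{tr}e^{\beta G_{j+1}}\le\operatorname{tr}e^{\beta G_j-\Pi_{Z_j}}\le\Big(1-\frac{\varepsilon^2}{2\chi n_0}\Big)\operatorname{tr}e^{\beta G_j}.$$
This trace never increases. It starts at most $me^{2\beta}$ and ends at least $e^{-\beta}$. By the choice of $B$, at least $n_0$ rounds are not heavy.

*The witness.* Let $Y$ have as columns the vectors $y_j$ from $n_0$ such rounds. Since $\Pi_{Z_a}+v_av_a^\top\succeq\frac12y_ay_a^\top$, inequality (4.2) implies
$$\mu-\varepsilon\le y_j^\top Gy_j-\frac\omega2\sum_{a<j}\langle y_a,y_j\rangle^2.$$
Hence $y_j^\top Gy_j\ge\mu-\varepsilon$ and $\|Y^\top Y-I\|_F^2\le16n_0/\omega=\varepsilon^2$. The orthonormal polar factor $\bar Y$ of $Y$ therefore satisfies $\|Y-\bar Y\|_F\le\varepsilon$.

The matrix $\bar Y^\top G\bar Y$ has trace at least $n_0(\mu-5\varepsilon)$ and eigenvalues at most $2$. Its $(k+1)$th eigenvalue is thus at least
$$\mu-5\varepsilon-\frac{4k}{n_0-k}\ge\mu-6\varepsilon.$$
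Let $C$ consist of its top $k+1$ eigenvectors, and put $O=\bar YC$. Replacing each $y_j$ by $v_j$ changes $Y$ by at most $\varepsilon$ in Frobenius norm. Padding $C$ with zero rows proves (b). □

### 4.2 One Level

Set
$$L=\lceil\log_2m\rceil,\qquad\eta=\frac\varepsilon{10L},\qquad\delta'=\frac{\varepsilon\delta}{10},\qquad J=\Big\lceil\frac{\log_2(2/\delta')}{\sqrt\varepsilon}\Big\rceil,$$
$$K=(J+1)T,\qquad R_0=3B(L+1)^2(J+2),\qquad\Gamma=3J\,7^JR_0\sqrt{2\omega/\varepsilon}.$$
Let $\xi$ be the largest number for which $\nu=18K\kappa^{J+1}\sqrt{R_0}\,\xi$ satisfies
$$8\omega R_0\xi\le\eta,\qquad2\Gamma\sqrt\nu\le\delta'.\tag{4.3}$$
Both $H$ and $1/\xi$ are moderate, and $\kappa\xi\le\nu\le\sqrt\nu\le\delta'/2$.

The levels are $\ell=0,\dots,L$. Put $\tau_0=0$ and $\varphi_0=1$. For $\ell\ge1$, put $\tau_\ell=2^{\ell+2}$ and $\varphi_\ell=\xi/\sqrt{2\tau_\ell}$. Then $\varphi_\ell$ decreases with $\ell$, and $\varphi_\ell\sqrt{2\tau_\ell}\le\xi$ at every level.

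A *block* of level $\ell$ is built from a snapshot of the network. If $\ell<L$, it also has a *parent*: a block of level $\ell+1$ whose snapshot is no later. The parent supplies a node set $Z'$ and a list of vectors $\mathcal Y'$.

**Algorithm 1: BuildBlock.** All matrices refer to the block's own snapshot.

1. If $\ell=L$, take $N=V$, $p=1$, $q=r=0$ and $\mathcal Y'=\varnothing$. Otherwise let $e$ count the events at each node since the parent's snapshot. Compute $h$ by Lemma 2, with parameter $T$ and
$$b=H\mathbf 1_{Z'}+2H(5\kappa T/\eta)^2\,e/d.$$
Take $N=\{h>1\}$, and define $p,q,r$ by (3.3).
2. Compute $N^+$ by Lemma 3 with parameters $K,\xi$. Let $F_+=f(S_+)$.
3. Apply Lemma 5 to $G=\Pi_NF_+\Pi_N$ with $\varphi=\varphi_\ell$. Obtain $Z$ and the vectors $x_j=D^{-1/2}v_j$.
4. Define, without writing it out, the list
$$\mathcal Y=\{qy:y\in\mathcal Y'\}\cup\{px_j,\ rx_j:j\le B\}.$$
5. The *seeds* are the vectors $py$ for $y\in\mathcal Y'$, and $x_j,px_j,rx_j$ for $j\le B$. For each seed $\sigma$, store the columns
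$$\sigma^{(a)}=D^{-1/2}F_+^aD^{1/2}\sigma\qquad(0\le a\le J+1).$$

Step 3 is valid because $\|G-\Pi_NF\Pi_N\|\le\kappa\xi\le\varepsilon$. Seeds are supported in $N$, and stored columns are supported in $N^+$.

A *chain at time $t$* consists of one block of each level, with the block of level $\ell+1$ the parent of the block of level $\ell$. Its snapshot times $s_L\le\dots\le s_0=t$ must satisfy $t-s_\ell\le\tau_\ell$. A chain stores at most $R_0$ columns and has two elementary properties.

- **(P1)** Let $y$ be a seed of level $\ell$ or a member of $\mathcal Y_\ell$. Then $|y|\le|x_j|$ for some $x_j$ of level at least $\ell$. Hence $\|y\|_\infty\le\varphi_\ell$. By Lemma 1, also $\|D_s^{1/2}y\|\le1+\xi\le2$ for $s_\ell\le s\le t$.
- **(P2)** Since $qy=y-py$, each member of $\mathcal Y_0$ is a combination of the chain's seeds with coefficients in $\{0,\pm1\}$.

Index the columns of three matrices by the seeds $\sigma$ of the chain and by $0\le a\le J$:
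$$W=\big(D_t^{1/2}\sigma^{(a)}\big),\qquad W^+=\big(D_t^{1/2}\sigma^{(a+1)}\big),\qquad W^\circ=\big(F_t^aD_t^{1/2}\sigma\big).$$
The first two are available from the stored columns. The third is the exact Krylov matrix of the current network.

**Lemma 6 (Old columns stay valid).** *We have $\|W-W^\circ\|\le\nu/2$ and $\|W^+-F_tW\|\le\nu$.*

*Proof.* Let $\sigma$ be a seed with snapshot time $s$, and let $a\le J+1$. The polynomial $f^a$ has degree at most $K$ and absolute coefficient sum at most $\kappa^a$. In particular, $\|\sigma^{(a)}\|_\infty\le\kappa^a\|\sigma\|_\infty$. Consider the sequence
$$D_t^{1/2}\sigma^{(a)},\quad D_s^{1/2}\sigma^{(a)},\quad F_s^aD_s^{1/2}\sigma,\quad F_t^aD_s^{1/2}\sigma,\quad F_t^aD_t^{1/2}\sigma.$$
By (P1) and Lemmas 1 and 3, the consecutive distances are at most $\kappa^a\xi$, $2\kappa^a\xi$, $5K\kappa^a\xi$ and $\xi$. Their sum is at most $9K\kappa^{J+1}\xi$. So $\|W-W^\circ\|_F$ and $\|W^+-F_tW^\circ\|_F$ are both at most $\nu/2$. □

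### 4.3 Multi-Level Error

Call a chain *good* if conclusions (a) and (b) of Lemma 5 hold in all its blocks. For a good chain, let $\mu$ be the largest of the $L+1$ values given by that lemma. Write $\Omega_s(\mathcal Y)$ for the matrix with columns $D_s^{1/2}y$, $y\in\mathcal Y$.

**Theorem 1 (Multi-level bound).** *For a good chain at time $t$, the matrix $\Omega=\Omega_t(\mathcal Y_0)$ satisfies*
$$\boxed{F_t\preceq(\mu+3\varepsilon)I+2\omega\,\Omega\Omega^\top.}$$

*Proof.* Put $c_\ell=\mu+2\varepsilon+10(L-\ell)\eta$ and $\Omega_\ell=\Omega_{s_\ell}(\mathcal Y_\ell)$. We prove by downward induction that
$$F_{s_\ell}\preceq c_\ell I+\omega B\,\Pi_{Z_\ell}+2\omega\,\Omega_\ell\Omega_\ell^\top.\tag{4.4}$$
The case $\ell=0$ is the theorem, because $Z_0=\varnothing$. The case $\ell=L$ follows from Lemma 5(a).

Let $\ell<L$, and write $F=F_{s_\ell}$ and $F'=F_{s_{\ell+1}}$. Split $\Omega_\ell$ into $\Omega_{\rm old}$, which holds the vectors $qy$, and $\Omega_{\rm new}$, which holds the rest.

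*Near the events.* The functions $p$ and $r$ are supported in $N$, and $p^2+2r^2=1-q^2$. Conjugating Lemma 5(a) by $p$ and by $r$ gives
$$pFp+2rFr+2\varepsilon r^2\preceq(\mu+2\varepsilon)(1-q^2)+\omega B\,\Pi_{Z_\ell}+2\omega\,\Omega_{\rm new}\Omega_{\rm new}^\top.\tag{4.5}$$

*Away from the events.* Let $D^{1/2}x$ be a unit vector supported in $\{h<H\}$. Since $h\ge b$, we have $e\le\frac1{2H}\big(\frac\eta{5\kappa T}\big)^2Dh$. For $a\le T$, the symmetry of $DP^a$ and (3.2) give
$$(Dh)^\top P^ax^2=(DP^ah)^\top x^2\le2H.$$
Thus $e^\top P^ax^2\le(\eta/(5\kappa T))^2$, and Lemma 1 gives $\|(F-F')q\|\le\eta$.

Now conjugate the induction hypothesis by $q$. The term $\Pi_{Z_{\ell+1}}$ disappears, because $h\ge H$ on $Z_{\ell+1}$. Next replace $\Omega_{s_{\ell+1}}(\mathcal Y_{\ell+1})$ by $\Omega_{s_\ell}(\mathcal Y_{\ell+1})$. By (P1) and Lemma 1, each column has norm at most $2$ and moves by at most $\xi$. The replacement therefore costs at most $8\omega R_0\xi\le\eta$. We obtain
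$$qFq\preceq c_{\ell+1}q^2+2\omega\,\Omega_{\rm old}\Omega_{\rm old}^\top+2\eta I.\tag{4.6}$$
Substituting (4.5) and (4.6) into Lemma 4 proves (4.4). □

Theorem 1 shows that every eigenvector well above $\mu$ correlates with the seeds. The stored Krylov columns turn this correlation into accuracy.

Let $Q$ consist of the left singular vectors of $W$ with singular value at least $\sqrt\nu$. By Lemma 6,
$$\|(I-QQ^\top)W^\circ\|\le2\sqrt\nu.\tag{4.7}$$

**Lemma 7 (The search space).** *For a good chain at time $t$:*

*(a) The spectral projector $E_*$ of $F_t$ for $[\mu+5\varepsilon,\infty)$ satisfies $\|(I-QQ^\top)E_*\|\le2\delta'$.*

*(b) If $\mu>-1$, some $O$ with $k+1$ orthonormal columns satisfies $O^\top F_tO\succeq(\mu-10\varepsilon)I$ and $\|(I-QQ^\top)O\|\le3\varepsilon$.*

*Proof.* (a) Write $F=F_t$ and $c=\mu+4\varepsilon$. We may assume $c\le1$, since otherwise $E_*=0$. Let $\Pi$ be the spectral projector of $\Omega\Omega^\top$ for eigenvalues above $\varepsilon/(2\omega)$. Then $\Pi=\Omega C_1$ with $\|C_1\|\le\sqrt{2\omega/\varepsilon}$. By Theorem 1, the matrix
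$$\tilde F=(I-\Pi)F(I-\Pi)-\Pi$$
has its spectrum in $[-1,c]$.

Let $\psi(x)=\delta'\,\mathcal T_J(x+1-c)$, where $\mathcal T_J$ is the Chebyshev polynomial. Then $\|\psi(\tilde F)\|\le\delta'$. Since $\mathcal T_J(1+\varepsilon)\ge\frac12\,2^{J\sqrt\varepsilon}$, we have $\psi\ge1$ on $[c+\varepsilon,\infty)$. The three-term recurrence bounds the absolute coefficient sum of $\psi$ by $7^J$.

Insert $F-\tilde F=\Pi\big(F(I-\Pi)+I\big)+F\Pi$ into $F^j-\tilde F^j=\sum_{a<j}F^a(F-\tilde F)\tilde F^{j-1-a}$. This gives
$$\psi(F)-\psi(\tilde F)=\sum_{a=0}^JF^a\Pi B_a,\qquad\sum_a\|B_a\|\le3J\,7^J.$$
By (P2), $F^a\Omega$ equals $W^\circ$ times a matrix of norm at most $R_0$. Hence $\psi(F)-\psi(\tilde F)=W^\circ C_2$ with $\|C_2\|\le\Gamma$. By (4.7) and (4.3), $\|(I-QQ^\top)\psi(F)\|\le2\delta'$. As $\psi\ge1$ on the eigenvalues selected by $E_*$, claim (a) follows.

(b) Take $O$ and $C$ from Lemma 5(b) in a block that attains $\mu$, and let $s$ be its snapshot time. Then $O^\top F_sO\succeq(\mu-7\varepsilon)I$. By Lemma 1,
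$$\|(F_t-F_s)(v_1\cdots v_B)\|\le5\kappa T\xi\sqrt B\le\nu.$$
Since $\|F_t-F_s\|\le1$, it follows that $\|(F_t-F_s)O\|\le2\varepsilon+\nu\le3\varepsilon$. This proves the first inequality.

Each $v_j$ is within $\xi$ of the column $D_t^{1/2}x_j$ of $W^\circ$. So (4.7) gives $\|(I-QQ^\top)O\|\le2\varepsilon+\nu+2\sqrt\nu\le3\varepsilon$. □

## 5 The Tracking Algorithm

### 5.1 General Description

The columns of all existing blocks are kept in one array $X_t\in\mathbb R^{n\times R}$. We maintain its Gram matrix $X_t^\top D_tX_t$ exactly. Preprocessing builds one block of each level from the initial network, starting at level $L$.

**Algorithm 2: Track.** After event $t$:

1. Advance each unfinished block of level $\ell\ge1$ by a $2^{-\ell}$ fraction of its work bound.
2. For each $\ell\in\{1,\dots,L\}$ with $2^\ell\mid t$, start a block with snapshot $t$. If $\ell<L$, its parent is the latest finished block of level $\ell+1$.
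3. Build a level $0$ block in full, with snapshot $t$ and the latest finished level $1$ block as parent. This block and its ancestors form the current chain.
4. From $W^\top W$, compute $C_Q$ with $Q=WC_Q$ and $\|C_Q\|\le\nu^{-1/2}$. Let $\widehat F$ be the symmetric part of $C_Q^\top W^\top W^+C_Q$.
5. Let $\Theta_t$ and $\widehat U$ hold the top $k$ eigenpairs of $\widehat F$. Return $\Theta_t$ and the small matrix $C_t$ for which
$$\boxed{U_t=Q\widehat U=D_t^{1/2}X_tC_t.}$$

Steps 4 and 5 read only the Gram matrix. Any row of $U_t$ can then be read in time $O(Rk)$.

### 5.2 Error and Complexity Analysis

**Theorem 2 (Tracking).** *In the model of Section 2, with $\|f(S_t)\|\le1$ for all $t$, there is a randomised algorithm that maintains $U_t=D_t^{1/2}X_tC_t$ and $\Theta_t$ with the following properties.*

*(i) At each time $t$, the pair is $(\varepsilon,\delta)$-accurate with probability at least $1-m^{-10}$. This holds for streams of any length, even if the events depend on earlier outputs.*

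*(ii) The worst-case time per event is*
$$\boxed{(kT)^{O(1)}\left(\frac{\log m}{\varepsilon\delta}\right)^{O(\log(2\kappa)/\sqrt\varepsilon)}.}$$
*Preprocessing time and space are at most $m$ times this bound. The array has $R=\operatorname{poly}(k,1/\varepsilon,\log m,\log(1/\delta))$ columns.*

*Proof.* *The chain.* At any moment, the latest finished block of level $\ell\ge1$ has a snapshot at most $2^{\ell+1}$ events old. Therefore
$$t-s_\ell\le\sum_{j=1}^\ell2^{j+1}\le\tau_\ell,$$
and step 3 does produce a chain.

The random bits of a block are drawn after its snapshot and parent are fixed. Later events have no influence on whether Lemma 5 succeeds in it. Which blocks form the chain depends only on $t$. So the chain is good with probability at least $1-(L+1)m^{-11}\ge1-m^{-10}$. Assume that it is good.

*Eigenvalues.* Lemma 6 gives $\|\widehat F-Q^\top F_tQ\|\le\sqrt\nu$. Hence $\|U_t^\top F_tU_t-\Theta_t\|\le\sqrt\nu$. Let $\rho_1\ge\rho_2\ge\cdots$ be the eigenvalues of $Q^\top F_tQ$. By interlacing, $\rho_i\le\lambda_i$.

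We use the following fact. Suppose $O$ has $i$ orthonormal columns, $O^\top F_tO\succeq\lambda I$ and $\|(I-QQ^\top)O\|\le\zeta<1$. Then $\rho_i$ exists and $\rho_i\ge\lambda-2\zeta$. Indeed, projection onto the range of $Q$ is injective on the range of $O$, and it changes each Rayleigh quotient by at most $2\zeta$.

Let $i\le k$. If $\lambda_i\ge\mu+5\varepsilon$, Lemma 7(a) gives $\rho_i\ge\lambda_i-4\delta'$. Otherwise $\mu>-1$, because $\lambda_i\ge-\frac12$. Lemma 7(b) then gives
$$\rho_i\ge\rho_{k+1}\ge\mu-16\varepsilon>\lambda_i-21\varepsilon.$$
In both cases $|\theta_i-\lambda_i|\le22\varepsilon$.

*Eigenvectors.* We have $\lambda_{k+1}\ge\mu-10\varepsilon$, by Lemma 7(b) if $\mu>-1$ and trivially otherwise. Let $O$ be an orthonormal eigenbasis for the eigenvalues at least $\lambda_{k+1}+22\varepsilon$, with $F_tO=O\Theta^\circ$. By Lemma 7(a), $\|(I-QQ^\top)O\|\le2\delta'$. So $Y=Q^\top O$ satisfies
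$$\|\widehat FY-Y\Theta^\circ\|\le3\delta'.$$
The eigenvalues of $\widehat F$ after the $k$th are at most $\lambda_{k+1}+\sqrt\nu$. They thus lie at least $\varepsilon$ below all those of $\Theta^\circ$. The Davis–Kahan bound [18] gives $\|(I-\widehat U\widehat U^\top)Y\|\le3\delta'/\varepsilon$. Consequently,
$$\|(I-U_tU_t^\top)O\|\le2\delta'+3\delta'/\varepsilon\le\delta.$$

*Cost.* Consider a block of level $\ell<L$. In its snapshot,
$$\operatorname{vol}(Z')\le B/\varphi_{\ell+1}^2+2\tau_{\ell+1},\qquad\sum_ie(i)\le2\tau_{\ell+1}.$$
Hence $d^\top b$, $\operatorname{vol}(N)$ and $\operatorname{vol}(N^+)$ are at most $2^\ell$ times a moderate quantity. At level $L$, the same holds for the volumes because $m\le2^L$.

A product with $F_+$ costs $O(T\operatorname{vol}N^+)$. An entry of a vector in $\mathcal Y'$ is found by $O(L)$ lookups in the ancestors. The work for a block is therefore $2^\ell$ times a moderate quantity, whatever the random outcomes. Each level keeps a private copy of the network, which it brings up to the snapshot as the first part of each build.

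A block of level $\ell$ is no longer needed once its snapshot is more than $\tau_\ell$ events old. It is then erased over the next $2^\ell$ events. Thus $O(1)$ blocks per level exist at once, and $R=O(R_0)$. Updating the Gram matrix costs $O(R)$ per written entry and $O(R^2)$ per event. Steps 4 and 5 cost $\operatorname{poly}(R)$. Summing over the levels proves (ii).

*Rescaling.* For the general case, run the algorithm with $f/2$ and $\varepsilon/100$, and double $\Theta_t$. □

### 5.3 Consequences

Let $F_{t,k}$ be the part of $F_t$ belonging to its $k$ largest eigenvalues, and let $\log^+x=\ln\max(1,x)$. Following [1, 2], with $b_{\rm neg}$ negative samples, define
$$M=\frac{\operatorname{vol}V}{b_{\rm neg}}D_t^{-1/2}F_{t,k}D_t^{-1/2},\qquad\widehat M=\frac{\operatorname{vol}V}{b_{\rm neg}}D_t^{-1/2}U_t\Theta_tU_t^\top D_t^{-1/2}.$$
Thus $\log^+M$ is the rank-$k$ NetMF target that a full recomputation at time $t$ would give.

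**Corollary 1 (NetMF matrix).** *Suppose the output is $(\varepsilon,\delta)$-accurate and $\lambda_k-\lambda_{k+1}\ge\varepsilon$ at time $t$. With $\pi=d_t/\operatorname{vol}V$,*
$$\Big(\sum_{i,j}\pi_i\pi_j\big(\log^+M_{ij}-\log^+\widehat M_{ij}\big)^2\Big)^{1/2}\le\frac{3\sqrt{2k}\,\delta}{b_{\rm neg}}.$$

*Proof.* The function $\log^+$ is $1$-Lipschitz, so the left side is at most $\|F_{t,k}-U_t\Theta_tU_t^\top\|_F/b_{\rm neg}$. The projectors $E$ and $U_tU_t^\top$ both have rank $k$, so they are within $\delta$ of each other. The difference $F_{t,k}-U_t\Theta_tU_t^\top$ therefore has norm at most $3\delta$ and rank at most $2k$. □

The bound does not depend on $t$, and the gap may have closed any number of times before $t$.

**Corollary 2 (Sparse matrices).** *Let $M_t$ be a real symmetric $n\times n$ matrix under arbitrary symmetric entry updates. Suppose it always has norm at most $1$ and at most $s$ nonzeros per row. Then its $k$ leading eigenpairs can be kept $(\varepsilon,\delta)$-accurate, in the sense of Theorem 2, in worst-case time*
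$$k^{O(1)}\big(\log n/(\varepsilon\delta)\big)^{O(\log(2s)/\sqrt\varepsilon)}.$$

*Proof.* Take $A_t=M_t/2$, $d\equiv s$ and $f(x)=2sx$. □

## 6 A Lower Bound for Row Update Schemes

**Definition 3 (Row update scheme).** A *row update scheme of width $R$* stores an array $X_t\in\mathbb R^{n\times R}$ and updates it by
$$X_{t+1}=X_tM_t^R+\Delta M_t.$$
The columns of its output $U_t$ lie in the range of $D_t^{1/2}X_t$. Its cost at an event is the number of nonzero rows of $\Delta M_t$. It may be randomised, and it may use unlimited time and side information.

On a fixed node set ATNMF is such a scheme, since $M_t^L$ can be absorbed into the rows that the event touches. A restart costs at most $n$ rows. Algorithm 2 is also such a scheme.

We use the $6$-regular graphs of Lubotzky, Phillips and Sarnak [19]. They exist for infinitely many $n$, have girth at least $\frac23\log_5n$, and satisfy $\lambda_2(S)\le\lambda_*:=\sqrt5/3$. Alon, Ganguly and Srivastava [20] planted localised eigenvectors in such graphs by local modification. We plant one just above $\lambda_*$, where it decays slowly.

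**Theorem 3 (Lower bound).** *There is an absolute constant $C_0$ with the following property. Let $\varepsilon\le1/144$ and $\delta\le1/20$, and start from one of these graphs with $n\ge(\varepsilon\delta)^{-C_0/\sqrt\varepsilon}$. Take $k=2$ and $f(x)=x$. Suppose a row update scheme of width $R\le\sqrt n$ satisfies Definition 2(ii) with probability at least $2/3$, at each time of each fixed stream. Then, on a random stream that is independent of the scheme and keeps all degrees at most $17$, its expected amortised cost is at least*
$$\boxed{\tfrac1{220}\,(10\delta)^{-1/(2\sqrt\varepsilon)}}$$
*rows per event.*

*Proof.* Put
$$\alpha=3\sqrt\varepsilon\le\tfrac14,\qquad\lambda=\lambda_*\cosh\alpha,\qquad a=\frac{6(\lambda-e^{-\alpha}/\sqrt5)}{1-\lambda}.$$
Then $\lambda_*+3\varepsilon\le\lambda\le0.77$ and $7\le a\le11$. Let $S_v$ be the normalised adjacency matrix after a loop of weight $a$ is added at the node $v$. It agrees with $S$ outside row and column $v$, so interlacing gives $\lambda_3(S_v)\le\lambda_*$.

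*A slowly decaying eigenvector.* On the infinite $6$-regular tree with this loop, let
$$x(i)=(e^{-\alpha}/\sqrt5)^{\operatorname{dist}(i,v)}.$$
Then $Ax=\lambda Dx$. Away from $v$ this is the identity $6\lambda=2\sqrt5\cosh\alpha$, and at $v$ it is the definition of $a$.

The vector $D^{1/2}x$ has squared mass $6+a$ at $v$, and $\frac{36}5e^{-2\alpha j}$ on the sphere of radius $j\ge1$. So the fraction of its squared mass beyond radius $j\ge0$ is $ce^{-2\alpha j}$, where $\frac13\le c\le1$. Set
$$\rho=\Big\lfloor\frac1\alpha\ln\frac1{10\delta}\Big\rfloor,\qquad\rho_1=\Big\lceil\frac1\alpha\ln\frac4{\varepsilon\delta}\Big\rceil.$$
Let $u_v$ be the restriction of $D^{1/2}x$ to the ball of radius $\rho_1$, scaled to unit length. For large $C_0$ the girth exceeds $2\rho_1+3$. We may then regard $u_v$ as a vector on the finite graph, where
$$\|(S_v-\lambda I)u_v\|\le4e^{-\alpha\rho_1}\le\varepsilon\delta.$$

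Some eigenvalue of $S_v$ lies within $\varepsilon\delta$ of $\lambda$, and it can only be $\lambda_2$. Thus $\lambda_2\ge\lambda_*+2\varepsilon\ge\lambda_3+2\varepsilon$. All other eigenvalues are at least $3\varepsilon$ from $\lambda$, so $u_v$ is within $\delta/3$ of the second eigenspace. Definition 2(ii) therefore places $u_v$ within $2\delta$ of the range of the output.

The entries of $u_v$ decrease with distance from $v$, and the ball of radius $\rho$ has at least $5^\rho$ nodes. Hence, after any $5^\rho$ coordinates are deleted, the squared norm of $u_v$ is still at least
$$\tfrac13\big(e^{-2\alpha\rho}-e^{-2\alpha\rho_1}\big)\ge16\delta^2.\tag{6.1}$$

*Few locations can be prepared in advance.* Choose a maximal set $\mathcal C$ of nodes at pairwise distance more than $2\rho_1$. The vectors $u_v$, $v\in\mathcal C$, have disjoint supports. For large $C_0$ we have $|\mathcal C|\ge n^{3/4}$ and $n^{1/8}\ge\max(40,5^\rho)$.

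Fix an array $X$ of width $R$. Call $v\in\mathcal C$ *cheap* if there are a set $I_v$ of at most $5^\rho$ rows and a vector $y_v\in\operatorname{range}X$ such that $u_v-y_v$ has norm at most $2\delta$ outside $I_v$.

Join two cheap nodes if the row set of one meets the support of the other's vector. This graph has average degree at most $2\cdot5^\rho$. By Turán's theorem, it has an independent set $\mathcal S$ containing at least a $1/(3\cdot5^\rho)$ fraction of the cheap nodes.

For $v\in\mathcal S$, write the restriction of $u_v$ to the complement of $I_v$ as $c_vz_v$ with $\|z_v\|=1$. By (6.1), $c_v\ge4\delta$. The vectors $z_v$ are orthonormal, and each vanishes on every $I_{v'}$ with $v'\in\mathcal S$.

By Bessel's inequality, each column of the matrix
$$\big(\langle z_{v'},y_v\rangle/c_v\big)_{v',v\in\mathcal S}$$
is within $\frac12$ of the corresponding column of the identity. This matrix has rank at most $R$. The Eckart–Young theorem gives $|\mathcal S|-R\le|\mathcal S|/4$. So at most $4R\,5^\rho\le|\mathcal C|/10$ nodes are cheap.

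*The stream.* Each phase picks $v\in\mathcal C$ uniformly at random, inserts the loop in at most $11$ events, and removes it in at most $11$ more. With probability at least $\frac23-\frac1{10}>\frac12$, two things hold: $v$ is not cheap for the array at the start of the phase, and Definition 2(ii) holds after the insertion.

Let $I$ consist of $v$ and the rows rewritten during the insertion. Outside $I$, every vector in the range of the output agrees with a vector in the range of the starting array. Hence $|I|>5^\rho$. The expected cost per event is therefore at least $5^\rho/44$. Since $\frac13\ln5>\frac12$, we have $5^\rho\ge\frac15(10\delta)^{-1/(2\sqrt\varepsilon)}$. □

**Remark (Tightness).** The hypothesis on $n$ implies $1/\varepsilon\le\log^2m$. Suppose also that $\delta\le\min(1/100,1/\log m)$. Then $\log m/(\varepsilon\delta)\le\delta^{-4}$. In this range, Theorems 2 and 3 show that the optimal cost of a row update scheme of width at most $\sqrt n$ is
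$$(1/\delta)^{\Theta(1/\sqrt\varepsilon)}$$
for $k=2$ and $f(x)=x$.

For random walk filters, Theorem 2 is polynomial in the window $T$. This fails for general bounded filters, so the dependence on $\kappa$ cannot be dropped.

**Corollary 3 (Signed weights).** *Let $\varepsilon\le1/144$ and $\delta\le1/20$, and let $j\ge9$ be odd. There is a filter of degree $T=2j-1$, with $|f|\le1$ on $[-1,1]$, for which the conclusion of Theorem 3 holds with the bound*
$$\tfrac1{220}(10\delta)^{-\sqrt{j/(32\varepsilon)}},$$
*once $n$ is large enough in terms of $j,\varepsilon,\delta$.*

*Proof.* Let $g(y)=(\mathcal T_j(y)/(jy))^2$, which is a polynomial, and put
$$f(x)=\frac j2\int_0^{(x-\lambda_*)/2}g(y)\,dy.$$
On $[-1,1]$ we have $|\mathcal T_j(y)|=|\sin(j\arcsin y)|$. Thus $g\le\min(1,(jy)^{-2})$ there, and $g\ge\frac12$ on $[0,1/j]$. So $f$ is increasing, $|f|\le1$ on $[-1,1]$, and $f(\lambda_*+8\varepsilon/j)\ge f(\lambda_*)+\varepsilon$.

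Repeat the proof of Theorem 3 with $8\varepsilon/j$ in place of $\varepsilon$. The matrix $f(S_v)$ has the same ordered eigenvectors as $S_v$, and its second and third eigenvalues differ by at least $\varepsilon$. □

## 7 Conclusion and Future Work

At any fixed accuracy, the leading eigenspace of a temporal network can be followed indefinitely with polylogarithmic work per event. For row update schemes at high accuracy, the cost is $(1/\delta)^{\Theta(1/\sqrt\varepsilon)}$. Random walk filters add only a polynomial factor in the window, while signed filters can add a superpolynomial one.

The result has limitations. The algorithm stores the network, whereas ATNMF needs only the degrees between restarts. Its polynomial factors are large, and we have not implemented it or analysed rounding errors. It maintains the NetMF matrix in implicit form, but it does not accelerate the final factorisation of that matrix.

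Three questions remain open. First, for constant $\delta$ our bounds are $2^{\Omega(1/\sqrt\varepsilon)}$ and $(\log m)^{O(1/\sqrt\varepsilon)}$, and we do not know which is closer to the truth. Second, the exact dependence on $\kappa$ is undetermined. Third, Theorem 3 does not cover data structures that report only eigenvalues or compute rows on demand, and these might achieve a cost polynomial in $1/\varepsilon$.
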